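# The cost of resetting the radius: sharp lower bounds for an adaptive trust-region algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The improved adaptive trust-region algorithm (IATR) of Kamandi, Amini and Ahookhosh recomputes its radius from a modified BFGS model in order to save function evaluations and subproblem solutions. We determine how many of these it needs, in the worst case, to reach a gradient norm below $\varepsilon$. We assume a Lipschitz gradient and bounded matrices (with sufficiently large fixed constants), exact subproblem solutions, and a secant shift $\bar C\|g_k\|^\omega$ with $\omega>0$. Consider deterministic rules that shrink the radius using only the reduction ratios of the current iteration. Those that shrink by at least a fixed factor and stop at the first success all need order $\varepsilon^{-2}\ln(1/\varepsilon)$ evaluations. Those that search a geometric grid in any order all need order $\varepsilon^{-2}\ln\ln(1/\varepsilon)$. Both orders are attained. The examples have two variables, and their matrices are produced by the update formula itself. For geometric shrinking the example can be taken convex. Using the previous radius in the second trial restores the classical order $\varepsilon^{-2}$.

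**Keywords** Unconstrained optimization · Trust-region method · Adaptive radius · Worst-case complexity · Lower bounds

## 1 Introduction

We consider the problem of minimizing a smooth function $f:\mathbb R^n\to\mathbb R$. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. Given a positive definite matrix $B_k$ and a radius $\delta$, a trust-region method computes a step $d$ from

$$\min\ m_k(d)=f_k+g_k^Td+\tfrac12 d^TB_kd\quad\text{s.t.}\quad\|d\|\le\delta, \tag{1}$$

and forms the ratio

$$r=\frac{f_k-f(x_k+d)}{m_k(0)-m_k(d)}. \tag{2}$$

We call this a *trial*. It costs one subproblem solution and one function evaluation, and it is *successful* if $r\ge\mu$, where $\mu\in(0,1)$ is fixed.

Classical methods obtain each radius from the preceding one. Zhang et al. [14] instead start every iteration from the radius $\|g_k\|\|B_k^{-1}\|$, with $B_k$ made safely positive definite. Shi and Guo [13] start from the distance to the minimizer of the model along a descent direction. Kamandi et al. [8] observed that this distance can be far too large or far too small. Their algorithm IATR caps it, bounds it below by a multiple of the previous radius, and uses the modified BFGS update of Li and Fukushima [10]. Their main goal is to reduce the number of trials, and they list as open the question of how much to shrink the radius after an unsuccessful one. They give no complexity bound.

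With bounded matrices, classical methods find a gradient of norm below $\varepsilon$ in $O(\varepsilon^{-2})$ trials [6, 7], and this order is sharp [2]. Rieussec and Bastin [12] extend the bound to a general class of radius rules with bounded expansion. They note that their analysis does not control unsuccessful iterations without that condition, and IATR does not satisfy it. The examples of worse complexity in [5, 9] use prescribed unbounded matrices. The preprint [15] finds losses that are logarithmic in the problem parameters for two other classes of trust-region policies.

For line searches, Cavalcanti et al. [3] study shrinking factors that depend on function values, and give upper bounds with and without memory of the previous step. Oliveira and Takahashi [11] bisect the backtracking exponent. Upper bounds of this kind leave open whether a long inner search can recur throughout a run when its starting radius comes from a quasi-Newton matrix.

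**Content** We show that it can, and we compute the cost. Under assumptions (H1) and (H2) below with $L$ and $M$ large enough, exact subproblem solutions and the shift $\bar C\|g_k\|^\omega$, $\omega>0$, the worst-case number of trials is as follows.

| Inner cycle | Exact order |
|---|---|
| best monotone rule, attained by the factors $c^p$ | $\varepsilon^{-2}\ln(1/\varepsilon)$ |
| the pseudocode of [8] read literally, for $\omega\ge1$ | $\varepsilon^{-2}\sqrt{\ln(1/\varepsilon)}\,\exp\sqrt{2\ln(1/c)\ln(1/\varepsilon)}$ |
| best grid rule, attained by bisection | $\varepsilon^{-2}\ln\ln(1/\varepsilon)$ |

Monotone rules and grid rules are defined in Sect. 2. Both are deterministic and see only reduction ratios from the current iteration. A rule that also uses the previous radius needs only $O(\varepsilon^{-2})$ trials.

As in [2], the hard function depends on $\varepsilon$. We follow the usual method of prescribing the iterates and then interpolating [2, 4]. The main new ingredient is a cycle of modified BFGS updates along which the gradient turns but remains an eigenvector of the matrix.

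Section 2 describes the algorithm and proves the upper bounds. Section 3 proves the lower bounds, and Sect. 4 concludes.

## 2 Algorithm and complexity analysis

Fix $\mu,c,\tau\in(0,1)$, $\gamma>1$ and $\bar\delta>0$. Let $d_k$ be the accepted step and $\delta_k$ the radius that produced it. IATR sets $q_k=-g_k$ if $k=0$ or $-g_k^Td_{k-1}\le\tau\|g_k\|\|d_{k-1}\|$, and $q_k=d_{k-1}$ otherwise. Its first trial radius is

$$\Delta_k=\min\{\max\{s_k,\gamma\delta_{k-1}\},\bar\delta\},\qquad s_k=-\frac{g_k^Tq_k}{q_k^TB_kq_k}\|q_k\|, \tag{3}$$

with $\delta_{-1}=0$. With $y_k=g_{k+1}-g_k$, the matrix is updated by

$$B_{k+1}=B_k-\frac{B_kd_kd_k^TB_k}{d_k^TB_kd_k}+\frac{y_k^*y_k^{*T}}{d_k^Ty_k^*},\qquad y_k^*=y_k+\Big(\theta(\|g_k\|)+\max\Big\{-\frac{d_k^Ty_k}{\|d_k\|^2},0\Big\}\Big)d_k. \tag{4}$$

We allow any positive nondecreasing *shift* $\theta$ with $\theta(t)\to0$ as $t\to0$. The standard choice is $\theta(t)=\bar Ct^\omega$ with $\omega>0$.

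The exponent is printed as $-\omega$ in [8], which we read as a misprint. It would give $\|B_{k+1}\|\ge\bar C\|g_k\|^{-\omega}$, so the bounded matrices assumed there would exclude $g_k\to0$. The condition $\theta(t)\to0$ is also needed for superlinear convergence, since $B_{k+1}=1+\theta(|g_k|)$ for $f(x)=x^2/2$.

> **Algorithm 1** (IATR with a general inner cycle). Given $x_0$ and a positive definite $B_0$, repeat while $\|g_k\|\ge\varepsilon$:
> 1. Compute $\Delta_k$ by (3).
> 2. Make trials with radii $\sigma\Delta_k$, $\sigma\in(0,1]$, starting with $\sigma=1$, until a successful step $d_k$ is accepted.
> 3. Set $x_{k+1}=x_k+d_k$, update $B_k$ by (4), and increase $k$.

The *outcome* of a successful trial is just the fact of its success. The outcome of an unsuccessful trial consists of $r$ and the quotient $(f_k-f(x_k+d))/(-g_k^Td)$. We call it *null* if $f(x_k+d)=f_k$.

A *rule* for Step 2 is a deterministic procedure that sees only the outcomes of the current iteration. After each trial it either chooses the next $\sigma$ or accepts the successful trial of largest radius. It accepts at once if the first trial succeeds, and it terminates whenever all sufficiently small $\sigma$ succeed. We study two families.

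- A *monotone rule* accepts the first success, and each $\sigma$ is at most $\bar c$ times the preceding one, for a fixed $\bar c<1$. This includes safeguarded quadratic interpolation. Let $1=\sigma_0>\sigma_1>\cdots$ be its choices when all outcomes are null. The rule is a *schedule* if it makes these choices whatever the unsuccessful outcomes are.
- A *grid rule* takes $\sigma$ from $\{1,c,c^2,\dots\}$ in any order, and may continue after a success. For these rules we put $\bar c=c$.

Formula (10) of [8] is the *geometric schedule* $\sigma_p=c^p$. The pseudocode of [8] multiplies the current radius by $c^p$, which gives $\sigma_p=c^{p(p+1)/2}$.

We use the following assumptions.

**(H1)** The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$, and $f(x_0)-\inf f\le1$.

**(H2)** $\|B_k\|\le M$ in every iteration that is performed.

Let $N(\varepsilon)$ be the supremum of the total number of trials over all $n,f,x_0,B_0$ satisfying (H1) and (H2). Subproblems are solved exactly unless we say otherwise.

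The cost of a monotone rule will be expressed by

$$\Phi(\Lambda)=\max\Big\{p\,\frac{\sigma_{p-1}}{\sigma_p}:\ p\ge1,\ \sigma_{p-1}\ge\frac1\Lambda\Big\},\qquad\Lambda\ge1. \tag{5}$$

The factor $p$ counts rejected trials, and the quotient measures how far the last reduction can overshoot.

**Lemma 1** *Every monotone rule satisfies $\Phi(\Lambda)\ge\ln\Lambda$.*

*Proof* Let $P$ be the largest index allowed in (5). Then

$$\Lambda<\frac1{\sigma_P}=\prod_{p=1}^P\frac{\sigma_{p-1}}{\sigma_p}\le\frac{\Phi(\Lambda)^P}{P!}\le e^{\Phi(\Lambda)}.\qquad\square$$

The next estimates are standard. Put $K=\min\{(1-\mu)/(L+M),\ \tau/M\}$.

**Lemma 2** *Suppose that (H1) and (H2) hold and $K\varepsilon\le\bar\delta$. In every iteration, $\Delta_k\ge K\varepsilon$, every trial of radius at most $K\varepsilon$ succeeds, and*

$$f_k-f_{k+1}\ge\tfrac12\mu\varepsilon\min\{\delta_k,K\varepsilon\}. \tag{6}$$

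*If $\delta_k\le s_k$, then also $f_k-f_{k+1}\ge\frac12\mu\tau\varepsilon\delta_k$.*

*Proof* Since $-g_k^Tq_k\ge\tau\|g_k\|\|q_k\|$, we have $s_k\ge\tau\varepsilon/M$. Minimizing the model along $-g_k$ shows that the predicted reduction is at least $\frac12\varepsilon\min\{\delta,\varepsilon/M\}$. Minimizing along $q_k$ shows that it is at least $\frac12\tau\varepsilon\delta$ when $\delta\le s_k$. The actual and predicted reductions differ by at most $\frac12(L+M)\delta^2$, so $r\ge\mu$ for $\delta\le K\varepsilon$. □

**Theorem 1** *Under (H1) and (H2), the following bounds hold for small $\varepsilon$.*

*(i) Every schedule satisfies $N(\varepsilon)\le\dfrac{4}{\mu K\varepsilon^2}\,\Phi\Big(\dfrac{\bar\delta}{K\varepsilon}\Big)$.*

*(ii) Some grid rule satisfies $N(\varepsilon)=O(\varepsilon^{-2}\ln\ln(1/\varepsilon))$.*

*(iii) Change the geometric schedule so that, for $k\ge1$, the second trial radius is $\min\{c\Delta_k,\gamma\delta_{k-1}\}$ and each later one is $c$ times its predecessor. Then $N(\varepsilon)=O(\varepsilon^{-2})$.*

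*Proof* (i) An iteration without rejections uses one trial and reduces $f$ by at least $\frac12\mu K\varepsilon^2$. In an iteration with $p\ge1$ rejections, $\sigma_{p-1}\Delta_k>K\varepsilon$. Hence $p$ is allowed in (5) for $\Lambda=\bar\delta/(K\varepsilon)$, and $\delta_k\ge K\varepsilon\sigma_p/\sigma_{p-1}$. Such an iteration uses at most $2p$ trials and, by (6), reduces $f$ by at least $\frac12\mu K\varepsilon^2\sigma_p/\sigma_{p-1}$. The total reduction is at most 1, which gives the bound.

(ii) Try the exponents $0,1,2,4,8,\dots$ until one succeeds. If it is not $0$, bisect as in [11] until an unsuccessful exponent $p-1$ is next to a successful exponent $p$. All exponents above $\log_{1/c}(\bar\delta/(K\varepsilon))$ succeed, so this takes $O(\ln\ln(1/\varepsilon))$ trials. Also $\delta_k\ge cK\varepsilon$, so (6) allows only $O(\varepsilon^{-2})$ iterations.

(iii) Lemma 2 and induction give $\delta_k\ge cK\varepsilon$, so there are $O(\varepsilon^{-2})$ iterations. Let $p_k$ be the number of rejections in iteration $k$. We claim that for $k\ge1$

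$$(p_k-1)\ln\frac1c\le\ln\gamma+\ln\frac{\delta_{k-1}}{\delta_k}+\frac{2(f_k-f_{k+1})}{cK\mu\tau\varepsilon^2}.$$

If $p_k\ge1$, this follows from $\delta_k\le c^{p_k-1}\gamma\delta_{k-1}$. It is clear if $p_k=0$ and $\delta_k\le\gamma\delta_{k-1}$. In the remaining case $\delta_k\le s_k$, and we combine $\ln(\delta_k/\delta_{k-1})\le\delta_k/(cK\varepsilon)$ with the last assertion of Lemma 2.

Now sum over $k$. The terms $\ln(\delta_{k-1}/\delta_k)$ telescope to at most $\ln(\bar\delta/(cK\varepsilon))$, and $p_0=O(\ln(1/\varepsilon))$. □

## 3 Worst-case examples

We work in $\mathbb R^2$, with coordinates $x^{(1)},x^{(2)}$ and standard basis $e_1,e_2$. The examples have the form $f(x)=\ell^2F(x/\ell)$. A run on $f$ is a rescaled run on $F$ with tolerance $\varepsilon/\ell$, cap $\bar\delta/\ell$ and shift $\vartheta(t)=\theta(\ell t)$. The matrices and the Lipschitz constant are the same in both runs.

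If $B$ is a positive definite $2\times2$ matrix and $d^\perp$ is a unit vector orthogonal to $d\ne0$, the Schur complement formula gives

$$B-\frac{Bdd^TB}{d^TBd}=b\,d^\perp d^{\perp T},\qquad b=\frac1{d^{\perp T}B^{-1}d^\perp}=\frac{\|d\|^2\det B}{d^TBd}. \tag{7}$$

Thus $B_{k+1}$ is the unique positive definite matrix that maps $d_k$ to $y_k^*$ and has the same value of $b$ as $B_k$ for $d=d_k$.

We say that an iterate is in the *state* $(e,G,\alpha,\beta)$ if $e$ is a unit vector, the other entries are positive, and

$$g_k=-Ge,\qquad B_k=\alpha ee^T+\beta(I-ee^T).$$

The solution of (1) is then $\min\{\delta,G/\alpha\}e$. If $q_k$ is parallel to $e$, then $s_k=G/\alpha$. The next lemma gives two ways to pass from one state to another.

**Lemma 3** *Suppose that the step $d_k=he$ is accepted in the state $(e,G,\alpha,\beta)$, and put $\tilde G=G+\vartheta(G)h$.*

*(a) (Straight move.) Let $\vartheta(G)\le\alpha_+<\tilde G/h$ and $G_+=\tilde G-\alpha_+h$. If $g_{k+1}=-G_+e$, the next state is $(e,G_+,\alpha_+,\beta)$.*

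*(b) (Turn.) Put $\beta_+=\tilde G/h$ and $\rho=2\beta_+/\beta-1$, and suppose that $0<\rho\ne1$. Let $e_+$ be a unit vector with $e^Te_+=\operatorname{sign}(\rho-1)/\sqrt2$, and let $G_+=\tilde G\,|1-1/\rho|/\sqrt2$. If $G_+e^Te_+\le G$ and $g_{k+1}=-G_+e_+$, the next state is $(e_+,G_+,\beta_+/\rho,\beta_+)$.*

*Proof* In both cases $d_k^Ty_k\ge0$, so $y_k^*=\tilde Ge+g_{k+1}$. In (a) this equals $\alpha_+d_k$, and the claim follows from (4).

In (b) the claimed matrix is $A=\beta_+I+\beta_+(1/\rho-1)e_+e_+^T$. It satisfies $Ad_k=\tilde Ge-G_+e_+=y_k^*$ and

$$d_k^{\perp T}A^{-1}d_k^\perp=\frac{\rho+1}{2\beta_+}=\frac1\beta=d_k^{\perp T}B_k^{-1}d_k^\perp.$$

Hence $A=B_{k+1}$ by (7). □

We now show that a long inner cycle can be made to recur. A *pattern* of a rule is a triple $(S,\sigma,\nu)$ with the following properties.

- The set $S\subset(0,1]$ is finite and contains 1, and $0<\sigma<\min S$.
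- Each element of $S\cup\{\sigma\}$ other than 1 is at most $\bar c$ times the next larger one.
- If the multiples in $S$ give null outcomes and those in $(0,\sigma]$ succeed, then the rule tries no other multiples and accepts $\sigma$ after $\nu$ trials.

**Lemma 4** *There are positive constants $L_0,D_0,C_0,\kappa$, depending only on $\bar c,\gamma,\bar\delta$, with the following property. Let $\varepsilon$ be small, and let $(S,\sigma,\nu)$ be a pattern for which $D=1/\min S$ satisfies*

$$D_0\le D\le\Lambda_\varepsilon:=\frac{\kappa}{\varepsilon+\theta(C_0\varepsilon)}.$$

*Then there are $f\in C^\infty(\mathbb R^2)$ and $x_0$ such that, with $B_0=I$, (H1) and (H2) hold for $L=M=L_0$ and Algorithm 1 makes at least $\kappa\varepsilon^{-2}\nu/(\sigma D)$ trials.*

*Proof* Put

$$h=\sigma D\le\bar c,\qquad w=\frac{1-\bar c}8,\qquad G^*=\frac{1+\bar c}4,\qquad m=\lfloor w/h\rfloor+1.$$

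The constants denoted by $C$, and those hidden in $O(\cdot)$, depend only on $\bar c$ and $\gamma$.

All gradient norms of $F$ prescribed below, except the last, lie in an interval $[1/C_1,C_1]$ with $C_1$ of this kind. We take $\ell=C_1\varepsilon$, $C_0=C_1^2$ and $\kappa\le\min\{G^*/2,\bar\delta/C_1\}$. Then the run does not stop early, the cap is at least $D$, and every shift satisfies

$$\vartheta\le G^*/(2D). \tag{8}$$

The run consists of $J$ rounds. Each round moves along a horizontal line and then makes a U-turn onto a higher line. It starts at a point $z_0$ in a state $(e,G,\alpha,\beta)$ with

$$e=\pm e_1,\qquad|G-G^*|\le w/4,\qquad1\le\beta\le1+1/D. \tag{9}$$

Its first trial has radius at most $C$ and a step length $h_0\in[1/C,C]$. The first round starts at the origin in the state $(e_1,G^*,1,1)$. We first prescribe the iterates and gradients, and then construct $F$.

*Step 1: the iterations with many trials.* Put $v_i=z_0+(h_0+(i-1)h)e$ for $1\le i\le m+1$. We reach $v_1,\dots,v_m$ by straight moves with $\alpha_+=\tilde G/(D+h')$, where $h'$ is the length of the step. These moves are allowed because $\vartheta D\le G$ by (8). They give

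$$G_+/\alpha_+=D,\qquad G(1-h'/D)\le G_+\le G.$$

Their total length is at most $h_0+w$. So for large $D_0$ the gradient norms $G_i$ at $v_i$ satisfy $|G_i-G^*|\le w/2$ for $i\le m$.

At each of these points $s_k=D$ and $\gamma\delta_{k-1}\le D$, so $\Delta_k=D$. Step 3 will make the outcomes follow the pattern. Each of the $m$ iterations then uses $\nu$ trials and accepts the step $he$.

*Step 2: the U-turn.* We reach $z_1=v_{m+1}$ by a straight move with $\alpha_+=a$, where $a\in(\frac12,\frac35)$ is chosen below. Three more steps follow, each of the full length $G/\alpha$.

Put $u=G_m-ah$ and $e'=(e_2-e)/\sqrt2$. Suppose for the moment that the shifts vanish and that $\beta=1$. Lemma 3 then gives these states.

| Point | Direction | $G$ | $\alpha$ | $\beta$ | Next move |
|---|---|---|---|---|---|
| $z_1$ | $e$ | $u$ | $a$ | $1$ | turn, $\rho=2a-1$ |
| $z_2$ | $e'$ | $V=\sqrt2(1-a)u/(2a-1)$ | $a/(2a-1)$ | $a$ | straight, $\alpha_+=1$ |
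| $z_3$ | $e'$ | $(1-a)V/a$ | $1$ | $a$ | turn, $\rho=(2-a)/a$ |
| $z_4$ | $-e$ | $\Gamma(a)u$ | $a/(2-a)$ | $1$ | |

Here

$$\Gamma(a)=\frac{2(1-a)^3}{a(2a-1)(2-a)}.$$

We choose $a$ so that $\Gamma(a)(G_m-ah)=G^*$. Since $G_m-h/2\ge3w/2$, the left side tends to infinity as $a\downarrow\frac12$, uniformly in $G_m$ and $h$. At $a=\frac35$ it is at most $\frac{16}{21}(G^*+w/2)<G^*$. So there is a solution in an interval $[a_0,\frac35]$, where $a_0>\frac12$ depends only on $\bar c$.

As $u=G^*/\Gamma(a)$, the numbers in the table are positive continuous functions of $a$ on this interval. The hypotheses of Lemma 3 hold for the three moves with a uniform margin.

Now make the same moves, with the same $a$, using the true shifts and the true $\beta$. The formulas of Lemma 3 are smooth near this compact family of data. By (8) and (9), each entry therefore changes by $O(1/D)$.

At $z_4$ the gradient norm is $G^*+O(1/D)$. The value of $\beta$ there is exactly 1 plus the shift at $z_3$. Hence (9) holds at $z_4$ for large $D_0$, and $z_4$ starts the next round. Errors do not accumulate, because $a$ is chosen from the true value of $G_m$ in every round.

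We must check that (3) permits these steps. At $z_1$ and $z_3$, both candidates for $q_k$ are parallel to the gradient. At $z_2$ we have $g_k^Td_{k-1}>0$, so $q_k=-g_k$. Thus $s_k=G/\alpha$ at all three points, and the first trial is the full step.

At all four points $s_k\le G/\min\{\alpha,\beta\}\le C$. Since the accepted radius at $v_m$ is $h\le1$, the four radii are at most $C$. The radius at $z_4$ is at least the length of the preceding step, so the new $h_0$ lies in $[1/C,C]$. All eigenvalues of all matrices are at most $C$, which gives (H2).

In the last round we prescribe the gradient $0$ at $z_4$, and the run stops.

*Step 3: the function.* The *pieces* of a round are

- the points $z_0$, $z_2$ and $z_3$;
- the segment $[v_1,v_{m+1}]$;
- the copies $[v_1,v_m]+\sigma'De$ for $\sigma'\in S$.

The final point of the run is one more piece.

All pieces of a round except $z_3$ lie on one horizontal line. Measure positions on it from $v_1$ in the direction $e$. The point $z_0$ is at $-h_0$. The point $z_2$ is at least $1/C$ beyond $v_{m+1}$, and its position is

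$$(m-1)h+G_m/a+O(1/D)\le2w+2G^*+O(1/D)\le1-w,$$

because $2G^*=1-4w$. The copies have length at most $w$. They start at the positions $\sigma'D\ge1$, which are at least $1/\bar c-1\ge8w$ apart. The height increases by an amount in $[1/C,C]$ from $z_2$ to $z_3$, and again from $z_3$ to $z_4$. Consequently all pieces of all rounds have length at most 1 and are at mutual distance at least $1/C$.

Fix a smooth function $\chi$ on $[0,1]$ that equals 0 near 0, equals 1 near 1, and satisfies $\int_0^t\chi\le0$ for all $t\in[0,1]$. Define $\varphi$ by $\varphi(0)=0$ and

$$\varphi'((i-1)h+t)=-G_i+(G_i-G_{i+1})\chi(t/h),\qquad0\le t\le h,\quad1\le i\le m,$$

and extend it affinely. Here $G_{m+1}$ is the gradient norm at $v_{m+1}$. Since $0\le G_i-G_{i+1}\le h$, the function $\varphi$ is smooth with $|\varphi''|\le C$, and

$$\varphi((i-1)h+t)\le\varphi((i-1)h)-G_it,\qquad0\le t\le h. \tag{10}$$

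Next we assign function values. Put $F(z_0)=-Rz_0^{(2)}$ in every round and at the final point, where $R$ is a constant. Along the steps from $z_0$, $z_1$ and $z_2$, let $F$ decrease by exactly $-g_k^Td_k$. From $v_1$ to $v_{m+1}$, let it change according to $\varphi$. These changes are bounded by $C$, and $z_4$ is at least $1/C$ higher than $z_0$. We can therefore fix $R\le C$ so that the step from $z_3$ also decreases $F$ by at least $-g_k^Td_k$.

To each piece $P$ we attach a function $F_P$. For a point, it is the affine function with the prescribed value and gradient. For the segment, it is $F(v_1)+\varphi(e^T(x-v_1))$. For a copy, it is the translate of this function by $\sigma'De$.

Take smooth cutoffs $\zeta_P$ that equal 1 near $P$, have disjoint supports within distance 1 of $P$, and have first and second derivatives bounded by $C$. Let $Y\le CJ$ be the final height. Let $\psi$ be smooth and nondecreasing, with $|\psi''|\le C$, equal to the identity below $Y+1$ and constant above $Y+2$. Define

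$$F(x)=-R\psi(x^{(2)})+\sum_P\zeta_P(x)\big(F_P(x)+Rx^{(2)}\big).$$

On the support of $\zeta_P$, the function $F_P+Rx^{(2)}$ and its first two derivatives are bounded by $C$. This holds for distant copies too, because they are horizontal translates. Hence $\|\nabla^2F\|\le C$ and $F(0)-\inf F\le CJ$.

Near each piece, $F=F_P$. It follows that $F(v_i+\sigma'De)=F(v_i)$ for $\sigma'\in S$ and $i\le m$, so these trials have null outcomes. By (10), every trial from $v_i$ of radius at most $h$ has $r\ge1$. The first trials from $z_0,\dots,z_3$ also have $r\ge1$. So the algorithm performs the prescribed run.

Finally take $J=\lfloor1/(C\ell^2)\rfloor$, so that $f$ satisfies (H1). The run makes at least $Jm\nu\ge Jw\nu/h$ trials. Reducing $\kappa$ if necessary gives the result. □

Our main theorem follows by finding an expensive pattern for each rule. Note that $\Lambda_\varepsilon\to\infty$ as $\varepsilon\to0$ for every shift that we allow.

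**Theorem 2** *Let $L,M\ge L_0$. The following bounds hold for all small $\varepsilon$, already for $n=2$, $B_0=I$ and $f\in C^\infty$.*

*(i) Every monotone rule satisfies*

$$N(\varepsilon)\ge\kappa\,\varepsilon^{-2}\,\Phi(\Lambda_\varepsilon)\ge\kappa\,\varepsilon^{-2}\ln\Lambda_\varepsilon.$$

*(ii) Every grid rule satisfies $N(\varepsilon)\ge\frac12\kappa\,\varepsilon^{-2}\ln\ln\Lambda_\varepsilon$.*

*Proof* (i) Let $p$ attain the maximum in $\Phi(\Lambda_\varepsilon)$. By Lemma 1, $p\to\infty$ as $\varepsilon\to0$, so $1/\sigma_{p-1}\ge D_0$ for small $\varepsilon$. Apply Lemma 4 to the pattern $(\{\sigma_0,\dots,\sigma_{p-1}\},\sigma_p,p+1)$.

(ii) Put $P=\lfloor\frac12\log_{1/c}\Lambda_\varepsilon\rfloor$. For each integer $j\in(P,2P]$, run the rule with null outcomes at the exponents $0,\dots,j$ and successes at all larger exponents. It accepts some exponent $p_j>j$ after $\nu_j$ trials.

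The rule accepts its largest successful radius, so it has tried no exponent strictly between $j$ and $p_j$. Thus $(\{1,c,\dots,c^j\},c^{p_j},\nu_j)$ is a pattern with $D=c^{-j}\in[D_0,\Lambda_\varepsilon]$. Lemma 4 gives

$$N(\varepsilon)\ge\kappa\varepsilon^{-2}\nu_j\,c^{\,j-p_j}.$$

If some $\nu_j\ge\frac12\log_2P$, the claim follows for small $\varepsilon$. Otherwise the $P$ runs produce at most $\sqrt P$ different sequences of outcomes. At least $\sqrt P$ values of $j$ then share the same $p_j$. The smallest of them has $p_j-j\ge\sqrt P$, and $c^{-\sqrt P}$ exceeds the required bound. □

**Corollary 1** *Let $L,M\ge L_0$. For every allowed shift and every monotone or grid rule, $\varepsilon^2N(\varepsilon)\to\infty$ as $\varepsilon\to0$. For $\theta(t)=\bar Ct^\omega$, the three orders in the table of Sect. 1 are exact. If $\omega\ge1$, every schedule satisfies*

$$\kappa\varepsilon^{-2}\Phi(\kappa'/\varepsilon)\le N(\varepsilon)\le C'\varepsilon^{-2}\Phi(C'/\varepsilon)$$

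*for small $\varepsilon$, with positive constants $\kappa'$ and $C'$.*

*Proof* Combine Theorems 1 and 2, noting that $\Lambda_\varepsilon$ has order $\varepsilon^{-\min\{1,\omega\}}$ for the power shift. For $\sigma_p=c^p$, the function $\Phi(\Lambda)$ has order $\ln\Lambda$. For $\sigma_p=c^{p(p+1)/2}$, it equals $Pc^{-P}$ with $P=\sqrt{2\log_{1/c}\Lambda}+O(1)$. □

*Remark 1* In Lemma 4 the gradient is always an eigenvector of $B_k$. The Steihaug–Toint method used in the experiments of [8], the dogleg method and the Cauchy point all return the exact solution of (1) in this situation. Theorem 2 therefore holds for these solvers as well.

*Remark 2* The construction also works when (3) is replaced by the Shi–Guo radius $\Delta_k=s_k$ with $q_k=-g_k$, and it works for $\theta\equiv0$, since all its steps then have $d_k^Ty_k>0$. With both changes, nothing restricts $D$. Thus for the ordinary BFGS update and that radius, $N(\varepsilon)=\infty$ for every small $\varepsilon$ and every monotone rule, even under (H1) and (H2). The cap in IATR does give a finite bound, but not the classical one.

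Nonconvexity is not the cause of the logarithm. Our last example is a smoothed valley, related to the nonsmooth functions studied in [1].

**Theorem 3** *Use the geometric schedule and exact subproblem solutions. There are constants $L_1,\kappa_1>0$, depending only on $\mu,c,\tau,\gamma,\bar\delta$, with the following property. For every small $\varepsilon$ there are a convex $f\in C^\infty(\mathbb R^2)$, a point $x_0$ and a positive definite $B_0$ such that (H1) and (H2) hold with $L=M=L_1$, and the number of trials is at least*

$$\kappa_1\,\varepsilon^{-2}\ln\frac1{\varepsilon+\theta(\varepsilon)}.$$

*Proof* Fix $a\in(0,1)$ so small that

$$\frac{1-a^2}{1+a^2}>\max\{\mu,\tau\},\qquad\frac{1-a^2}{2a^2}>\gamma.$$

Put $\ell=\varepsilon/\sqrt{1+a^2}$ and $\eta=\theta(\varepsilon)$. We seek $F(x)=-x^{(1)}+\varphi(x^{(2)})$ with $\varphi$ even and convex. The gradient at each iterate will be one of $g^\pm=(-1,\pm a)$, so every shift equals $\eta$. Constants may now depend on all five parameters, and $o(1)$ is uniform as $\varepsilon\to0$.

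Let $\xi>0$ and $\rho=\xi/(1+2\xi)$ be determined by

$$\xi^2+\rho^2a^2=(1+a^2)\Big(\frac{1-a^2}{2a^2}\Big)^2,$$

and put $a_*=\rho a/\xi\in(0,a)$.

*Step 1: a periodic orbit.* Take $t\in[a_*/2,(a_*+a)/2]$ and $\beta\in[\eta,C_1\eta]$, where $C_1$ is fixed below. Put $v=(1,-t)/\sqrt{1+t^2}$. Consider an iterate with

$$g_k=g^+,\qquad B_k=B:=\eta vv^T+\beta(I-vv^T),\qquad\delta_{k-1}\le C,$$

whose previous step is a positive multiple of $v$. Then $q_k=d_{k-1}$ and $\Delta_k=\min\{\bar\delta/\ell,\ -v^Tg^+/\eta\}$.

Since $-v^Tg^+\in[1,\sqrt2]$, there is an integer $p$, independent of $(t,\beta)$, with $h:=c^p\Delta_k\in[c/2,1]$. It satisfies $p\ge C^{-1}\ln(1/(\varepsilon+\eta))$.

For $\delta\le\Delta_k\le\|B^{-1}g^+\|$, the solution $d(\delta)=-(B+\lambda I)^{-1}g^+$ of (1) has length $\delta$. As $\beta\ge\eta$, it is a nonnegative combination of $-g^+$ and $v$. Also $\|B\|=o(1)$. Hence

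$$-d(\delta)^{(2)}\ge\delta/C,\qquad d(\delta)=\frac{\delta\,(1,-a)}{\sqrt{1+a^2}}+o(1)\quad\text{for bounded }\delta. \tag{11}$$

Suppose that $d=d(h)$ is accepted and that the new gradient is $g^-$. Put $H=h/\sqrt{1+a^2}$. Then $y^*=(0,-2a)+\eta d$, and (7) gives

$$B'=b\,d^\perp d^{\perp T}+\frac{y^*y^{*T}}{d^Ty^*}=\frac2He_2e_2^T+o(1),\qquad b=\frac{\eta\beta}{\eta\cos^2\phi+\beta\sin^2\phi}.$$

Here $\phi$ is the angle between $d$ and $v$, which is bounded away from zero. So $\eta\le b\le C\eta$, with $C$ independent of $C_1$.

By the choice of $a$, the next iteration uses $q=d$ and the radius $h(1-a^2)/(2a^2)+o(1)$. The limiting subproblem has the unique solution $H(\xi,\rho a)$, with multiplier $1/(H\xi)$. So the first trial step is $d'=H(\xi,\rho a)+o(1)$.

Suppose that $d'$ is accepted and that the gradient remains $g^-$. The new matrix has the eigenvalue $\eta$ along $d'$. By (7), its other eigenvalue is

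$$\beta'=b\,\frac{d^TB'd/\|d\|^2}{d'^TB'd'/\|d'\|^2}=b\Big(\frac{a^2(1+a_*^2)}{a_*^2(1+a^2)}+o(1)\Big).$$

The limit in parentheses exceeds 1, so $\beta'\in[\eta,C_1\eta]$ for a suitable $C_1$. The slope of $d'$ is $t'=a_*+o(1)$.

After reflection in the horizontal axis we are back in the starting situation, with parameters $(t',\beta')$. The map $(t,\beta)\mapsto(t',\beta')$ is continuous and sends the parameter rectangle into itself. We use a fixed point, which exists by Brouwer's theorem.

*Step 2: the function.* Put

$$U=\tfrac12\big(|d^{(2)}|-d'^{(2)}\big)=\tfrac12(1-\rho)Ha+o(1),\qquad W=U+d'^{(2)}.$$

Starting at height $U$, the iterates have the heights $U,-W,-U,W,U,\dots$. We require $\varphi'=a$ on $[U,W]$.

The step $d$ then has the ratio $(1-\rho a^2)/(1+a^2)+o(1)>\mu$. The step $d'$ has ratio at least 1, because $F$ is affine along it.

Now let $h/c\le\delta\le\Delta_k$, so that $\delta\ge\frac12$. We have

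$$|d(\delta)^{(2)}|-|d^{(2)}|\ge\delta/C_2$$

for a constant $C_2$. This follows from the first part of (11) for large $\delta$, and from the second part for bounded $\delta$. The trial point therefore has height at most $-W-\delta/C_2$.

Choose $\varphi$ smooth, even and convex, with $\varphi''\le C$ and $\varphi'=a$ on $[U,W]$, such that

$$\varphi(W+s)\ge\varphi(W)+C_2s\qquad\text{for }s\ge1/(2C_2).$$

This is possible because $U\ge1/C$. At the trial point, $\varphi$ has increased by at least $\delta$, while $-x^{(1)}$ has decreased by at most $\delta$. So the first $p$ trials are rejected, as Step 1 requires.

*Step 3: the two ends of the run.* Let $\lambda_*$ be the multiplier of $d$, so that $0\le\lambda_*\le C$. For $\lambda\in[0,\lambda_*]$, put

$$A_\lambda=B+(\lambda_*-\lambda)I,\qquad B^\lambda=b\,d^\perp d^{\perp T}+\frac{A_\lambda dd^TA_\lambda}{d^TA_\lambda d}.$$

These matrices are positive definite and uniformly bounded, and $(B^\lambda+\lambda I)d=-g^+$. For each of them, $d$ solves (1) with radius $h$, and the update gives $B'$.

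For $\lambda=\lambda_*$ we have $B^\lambda=B$, so $s_0\ge1/(C_1\eta)>h$. For $\lambda=0$ the Cauchy–Schwarz inequality gives $s_0\le\|(B^0)^{-1}g^+\|=h$. Choose $\lambda$ with $s_0=h$, and start from $(0,U)$ with $B_0=B^\lambda$. The first trial is then $d$, and the run enters the periodic orbit.

Let $X$ be the first coordinate after $2J$ steps. Replace the term $-x^{(1)}$ by a smooth convex function, with second derivative at most $C$, that agrees with it up to $X-(1-\mu)d'^{(1)}$ and is constant beyond $X$. This can only increase $F$, and it changes no earlier iterate, so rejected trials remain rejected.

The last step loses at most $(1-\mu)d'^{(1)}$ of its reduction and is still accepted. The gradient of $f$ then has norm $a\ell<\varepsilon$, and the run stops. Since $F(x_0)-\inf F\le CJ$, we may take $J=\lfloor1/(C\ell^2)\rfloor$. The run makes at least $(J-1)p$ trials. □

## 4 Concluding remarks

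Under a Lipschitz gradient and bounded matrices, the radius (3) can be far too large in a number of iterations of order $\varepsilon^{-2}$. Neither the cap nor a vanishing shift prevents this. For power shifts, geometric shrinking is optimal in order among monotone rules, and bisection is optimal in order among grid rules. Neither reaches the classical bound $O(\varepsilon^{-2})$.

The remedy in Theorem 1(iii) is the familiar warm start of line searches. IATR already stores $\gamma\delta_{k-1}$ but uses it only as a lower bound. Using it also as an upper bound for the second trial removes the extra factor and leaves the formula for the first trial unchanged.

Our lower bounds do not cover randomized rules, or rules that use an absolute scale such as $\|g_k\|$ when shrinking. The convex example covers only the geometric schedule with exact solutions, and its initial matrix is chosen with the function. We do not know the best order that a monotone rule can achieve on convex functions.
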